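\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newdefinition{rmk}{Remark}[section]
\newenvironment{prf}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}
\def\RR{\mathbb R}\def\EE{\mathbb E}\def\ZZ{\mathbb Z}
\def\LL{\mathcal L}\def\cE{\mathcal E}\def\cR{\mathcal R}\def\cK{\mathcal K}
\def\tr{\operatorname{tr}}\def\dv{\operatorname{div}}\def\ep{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Estimation of the diffusion parameter of a reflected diffusion with unknown drift from discrete observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A reflected diffusion in a bounded domain of $\RR^d$ is observed with an arbitrarily fixed time step. Its drift is an unknown vector field of H\"older smoothness $\beta>0$, and reversibility is not assumed. We construct an estimator of the diffusion parameter $\sigma$ from ergodic averages. It converges at the rate $n^{-1/2}$ if $\beta\ge d/4$ and is asymptotically normal if $\beta>d/4$. In a cube of any dimension $d\ge2$, no estimator attains this rate if $\beta<d/4$. Below the threshold the minimax rate is $n^{-(4\beta+4)/(4\beta+8+d)}$, provided that $d<4\beta+8$. For gradient drifts the threshold is $d/4-1$, so that irreversibility costs exactly one derivative.
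\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $W$ be a $d$-dimensional standard Brownian motion on a filtered probability space and let $D\subset\RR^d$ be a bounded domain. We study the weak solution of
\begin{equation}\label{e:sde}
\begin{cases}
dX_t=b(X_t)\,dt+\sigma\,dW_t+\mathbf n(X_t)\,dL_t,\quad t\ge0,\\
X_0=x_0\in\overline D,
\end{cases}
\end{equation}
where $\mathbf n$ is the inward normal and $L$ is the boundary local time. The constant $\sigma>0$ and the vector field $b$ are unknown. The data are $X_h,X_{2h},\dots,X_{nh}$, with $h>0$ fixed.

If $h\to0$, the quadratic variation recovers $\sigma$ without any model for $b$. For fixed $h$ it is inconsistent. For the reflected Ornstein--Uhlenbeck process on the half line, where $b(x)=\kappa(\theta-x)$, the estimation of $\sigma$ with fixed $h$ was left open by \citet{HLLS} and was achieved by \citet{HX}. They read $b/\sigma^2$ from the invariant law and then find $\sigma$ from one lagged moment. Their procedure uses the parametric form of $b$. Moreover, if $d\ge2$, the invariant law does not determine $b/\sigma^2$. This paper asks whether the quadratic variation has a true substitute at a fixed step: can $\sigma$ be estimated at the rate $n^{-1/2}$ when nothing but smoothness is known about the drift?

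For $d=1$, \citet{Kr} obtained $\sqrt n$-consistent estimators with an unspecified drift under regularity conditions. Spectral methods for scalar diffusions were developed by \citet{HST}, \citet{KS} and \citet{GHR}. For $d\ge2$, \citet{Ni} and \citet{ABJN} proved nonparametric rates in a reversible model with generator $\dv(f\nabla)$, where the drift is a function of the diffusivity. \citet{CV} proposed to fit general generators to estimated eigenpairs. For irreversible processes the generator need not even be identified, because of aliasing (see \citet{HS}). We know of no earlier rate for $\sigma$ in \eqref{e:sde} with $h$ fixed, $d\ge2$ and $b$ unrestricted.

We allow two kinds of domains. The first is a connected domain with smooth boundary. The second is the cube $(0,\pi)^d$. Let $\mathcal G$ be the group of diagonal matrices with entries $\pm1$. On the cube, functions and vector fields are extended to the torus $(\RR/2\pi\ZZ)^d$ by $f(Sx)=f(x)$ and $b(Sx)=Sb(x)$, $S\in\mathcal G$, and smoothness refers to the extension. Write $C^\beta$ for the H\"older--Zygmund space. Fix $0<\sigma_-<\sigma_+$ and $\beta,B_0>0$, and put
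\[
\Theta_\beta=\{(\sigma,b):\sigma_-\le\sigma\le\sigma_+,\ \|b\|_{C^\beta}\le B_0\},\qquad
\cR_n(\Theta)=\inf_{\hat\sigma}\sup_{\Theta}\big(\EE|\hat\sigma-\sigma|^2\big)^{1/2}.
\]
Let $\Theta^\nabla_\beta$ be the part of $\Theta_\beta$ where $b$ is a gradient. On the cube we prove the following.
\begin{enumerate}
\item[(1)] For every $d\ge2$, $\cR_n(\Theta_\beta)=O(n^{-1/2})$ if and only if $\beta\ge d/4$.
\item[(2)] If $2\le d<4\beta+8$, and hence for all $\beta>0$ when $2\le d\le8$,
\begin{equation}\label{e:rate}
\cR_n(\Theta_\beta)\asymp n^{-1/2}+n^{-\frac{4\beta+4}{4\beta+8+d}}.
\end{equation}
\item[(3)] For every $d\ge1$, $\cR_n(\Theta_\beta^\nabla)\asymp n^{-1/2}$ if $\beta>d/4-1$. If $\beta<d/4-1$, the risk is larger by a power of $n$.
\end{enumerate}
For example, an unknown Lipschitz drift permits the parametric rate precisely when $d\le4$. All the upper bounds also hold in smooth domains, with no boundary condition on $b$. We do not find the exact rate on $\Theta_\beta$ for $d\ge4\beta+8$, or on $\Theta^\nabla_\beta$ for $\beta\le d/4-1$.

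Let us describe the estimator. Let $\mu$ be the invariant density and $P$ the transition operator at time $h$. Let $z_1,\dots,z_r$ be the eigenvalues of $P$ of modulus greater than some $\rho>0$. If $\varphi_1,\dots,\varphi_r$ is an $L^2(\mu)$-orthonormal basis of their spectral subspace, then
\begin{equation}\label{e:id}
-\sum_{i=1}^r\log|z_i|=\frac{\sigma^2h}{2}\sum_{i=1}^r\int_D|\nabla\varphi_i|^2\mu\,dx .
\end{equation}
The drift does not appear in this formula. Neither do the arguments of the $z_i$, which are the source of aliasing. We estimate both sums by the Galerkin method, as \citet{GHR} do for one eigenpair, and we remove the bias of the plug-in estimator by a jackknife of high order.

Bias reduction of this type goes back to \citet{SGO}. For functionals of high-dimensional parameters, see \citet{RLTV} and \citet{KL}. An elbow in the rate is familiar from the integral functionals of \citet{BR} and \citet{BM}, and from variance estimation in regression (see \citet{AL}). Our lower bounds combine the mixture method of that literature with homogenization. A rapidly oscillating incompressible drift increases the effective diffusivity (\citet{FP}) and an oscillating potential decreases it. \citet{PS} showed that the latter effect biases standard estimators. Here we determine when these effects defeat every estimator.

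Section \ref{s:up} constructs the estimators and establishes their rates and asymptotic normality. Section \ref{s:low} proves the lower bounds.

\section{Rates of convergence and asymptotic normality}\label{s:up}
Put $a=\sigma^2/2$ and let $\LL=a\Delta+b\cdot\nabla$, with the Neumann condition. Denote by $p_t$ the kernel of $P_t=e^{t\LL}$, so that $P=P_h$. In this section $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. The constants $c$, $C$ and those implied by $\lesssim$ are uniform over $\Theta_\beta$. We begin with standard analytic facts.

\begin{lem}\label{l:reg}
Let $t$ range over a compact subset of $(0,\infty)$.
\begin{enumerate}
\item[(i)] We have $c\le p_t\le C$, $\mu\ge c$ and $\|\mu\|_{C^{\beta+1}}\le C$.
\item[(ii)] The adjoint $P_t^*$ in $L^2(\mu)$ is generated by $\LL^*=a\Delta+b^*\cdot\nabla$ with the Neumann condition, where $b^*=2a\nabla\log\mu-b$.
\item[(iii)] $P_t$ and $\LL P_t$ are bounded from $L^2$ to $C^{\beta+2}$, and $(1-\LL)^{-1}$ is bounded from $L^p$ to $W^{2,p}$ for $1<p<\infty$. The same holds for the adjoints.
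\item[(iv)] $P$ is Hilbert--Schmidt and has infinitely many nonzero eigenvalues. In operator norm it depends continuously on $(a,b)\in\RR\times L^\infty$.
\end{enumerate}
\end{lem}
\begin{prf}
For the cube, work on the torus. We use the $L^p$, Schauder and Harnack estimates for the Neumann problem (\citet{Li}, \citet{Lu}). Integer orders in the Zygmund scale follow by interpolation. Since $b$ is bounded, the semigroup is analytic, the $W^{2,p}$ estimate holds, and $c\le p_t\le C$. Hence $c\le\mu\le C$.

The field $a\nabla\mu-b\mu$ is divergence free with zero normal component. Schauder estimates for this equation give (i), and integration by parts gives (ii). If $u=P_tf$ with $f\in L^2$, then every $\LL^ju$ is bounded. Bootstrapping in $a\Delta\LL^ju=\LL^{j+1}u-b\cdot\nabla\LL^ju$ gives (iii).

Finally, $\LL$ is a relatively compact perturbation of a self-adjoint operator whose resolvent lies in a Schatten class. By Keldysh's theorem its root vectors are complete (\citet[Chapter V]{GK}). Continuity follows from Duhamel's formula.
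\end{prf}

By (i), the sampled chain satisfies Doeblin's condition. Its stationary version $\tilde X$ therefore obeys
\begin{equation}\label{e:var}
\operatorname{Var}\Big(\frac1n\sum_{k=1}^nf(\tilde X_{kh},\tilde X_{(k+1)h})\Big)\lesssim\frac1n\iint|f(x,y)|^2\,dx\,dy .
\end{equation}

For $0<\rho<1$, let $F$ be the spectral subspace of $P$ for $\{|z|>\rho\}$ and let $r=\dim F$. Call $\rho$ \emph{admissible} if $r\ge2$ and $R(z)=(z-P)^{-1}$ exists for $|z|=\rho$. By (iv), all small $\rho$ outside a countable set are admissible. Whenever $\rho$ is fixed, constants may also depend on $\rho$ and on a bound for $\sup_{|z|=\rho}\|R(z)\|$. Choose a real orthonormal basis $(\varphi_i)$ of $F$. Counting eigenvalues with algebraic multiplicity, set
\[
\ell=-\sum_{i=1}^r\log|z_i|,\qquad \cE=\sum_{i=1}^r\|\nabla\varphi_i\|^2 .
\]

\begin{lem}\label{l:id}
If $\rho$ is admissible, then $\ell=ah\cE$, which is \eqref{e:id}. Moreover $\cE\ge c$, $r\le C$ and $\|\varphi_i\|_{C^{\beta+2}}\le C$.
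\end{lem}
\begin{prf}
The space $F$ is invariant under every $P_t$, so $\det(P|_F)=\exp(h\tr\LL|_F)$. From $\int\LL(\varphi_i^2)\mu=0$ we get $\langle\LL\varphi_i,\varphi_i\rangle=-a\|\nabla\varphi_i\|^2$. This proves the identity. Since $F$ contains a unit vector of mean zero, Poincar\'e's inequality gives $\cE\ge c$. Weyl's inequality gives $r\rho^2\le\|P\|_{HS}^2$. Thus $P|_F$ has a bounded inverse, and Lemma \ref{l:reg}(iii) gives the last bound.
\end{prf}

Next we introduce approximation spaces of partition of unity type (\citet{MB}). For a large integer $N$, take a maximal $1/N$-separated set $\{x_j\}\subset\overline D$. Take a smooth nonnegative partition of unity $\{\chi_j\}$ such that $\chi_j=1$ on $B(x_j,1/(4N))$, $\chi_j=0$ outside $B(x_j,2/N)$ and $|\nabla\chi_j|\lesssim N$. Let $e=(e_1,\dots,e_K)^\top$ list the functions
\[
N^{d/2}\chi_j(x)\,\big(N(x-x_j)\big)^{\nu},\qquad \nu\in\ZZ_+^d,\ |\nu|\le\beta+3 .
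\]
Thus $K\asymp N^d$. Let $V_N$ be their span and $\Pi$ the orthogonal projection onto $V_N$ in $L^2(\mu)$.

On $D\cap B(x_j,1/(4N))$, an element of $V_N$ equals its $j$th polynomial. Hence $(e_i)$ is a Riesz basis, uniformly in $N$. For $u\in V_N$ and $p=2,\infty$ it follows that
\begin{equation}\label{e:inv}
\|\nabla u\|_p\lesssim N\|u\|_p,\qquad\|u\|_\infty\lesssim N^{d/2}\|u\|,\qquad\|\nabla u\|_\infty\lesssim N^{d/2}\|\nabla u\| .
\end{equation}
For the last inequality, subtract a local mean and use Poincar\'e's inequality at scale $1/N$. The Gram matrix is well conditioned and couples only neighbouring points $x_j$. Its inverse therefore decays exponentially off the diagonal (\citet{DMS}), and $\Pi$ is bounded on $L^\infty$. Local polynomial approximation now gives, for $0<s\le\beta+2$,
\begin{equation}\label{e:jack}
\|f-\Pi f\|_\infty\lesssim N^{-s}\|f\|_{C^s},\qquad\|\nabla(f-\Pi f)\|_\infty\lesssim N^{-\beta-1}\|f\|_{C^{\beta+2}} .
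\end{equation}

Our moments are the three matrices $Y=(M,Q,N^{-2}H)=\EE Z(\tilde X_0,\tilde X_h)$, where
\[
Z(x,y)=\Big(e(x)e(x)^\top,\ e(x)e(y)^\top,\ N^{-2}\sum_{l=1}^d\partial_le(x)\,\partial_le(x)^\top\Big).
\]
For any triple $Y'=(M',Q',N^{-2}H')$, let $z_i'$ be the eigenvalues of $M'^{-1}Q'$ of modulus greater than $\rho$. Let the columns of $U'$ be a basis of their spectral subspace. Define
\begin{equation}\label{e:plug}
\ell(Y')=-\sum_i\log|z_i'|,\qquad\cE(Y')=\tr\big[(U'^\top M'U')^{-1}U'^\top H'U'\big].
\end{equation}
These numbers depend neither on the choice of $U'$ nor on the basis of $V_N$.

\medskip\noindent{\bf Construction of the estimator of $\sigma$}:
\begin{enumerate}
\item[(i)] Split the sample into $m$ disjoint blocks of $\lfloor n/m\rfloor$ consecutive observations. Let $\hat Y_j$ be the average of $Z$ over the consecutive pairs in block $j$. For $I\subset\{1,\dots,m\}$ put $\hat Y_I=|I|^{-1}\sum_{j\in I}\hat Y_j$.
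\item[(ii)] Let $\rho_1,\rho_2,\dots$ list each rational in $(0,1)$ infinitely often. Compute $\hat A=\hat M^{-1}\hat Q$ from all blocks. Take $\rho=\rho_k$, where $k$ is the first index such that $\hat A$ has at least two eigenvalues in $\{|z|>\rho_k\}$ and $\sup_{|z|=\rho_k}\|(z-\hat A)^{-1}\|\le k$.
\item[(iii)] Put
\begin{equation}\label{e:jk}
(\hat\ell,\hat\cE)=\frac1{m!}\sum_{I\ne\emptyset}(-1)^{m-|I|}|I|^m\big(\ell(\hat Y_I),\cE(\hat Y_I)\big).
\end{equation}
Let $\hat\sigma_n^2$ be the point of $[\sigma_-^2,\sigma_+^2]$ nearest to $2\hat\ell/(h\hat\cE)$. If some step is undefined, put $\hat\sigma_n=\sigma_-$.
\end{enumerate}

We first bound the deterministic error. The matrix $M^{-1}Q$ represents $\Pi P$ on $V_N$. We identify $H$ with the operator on $V_N$ given by $\langle Hu,v\rangle=\langle\nabla u,\nabla v\rangle$. By Lemma \ref{l:reg} and \eqref{e:jack}, $\|\Pi P-P\|\lesssim N^{-\beta-2}$. For admissible $\rho$ and large $N$, the resolvent $R_N(z)=(z-\Pi P)^{-1}$ is therefore bounded on $|z|=\rho$. The spectral subspace $F_N\subset V_N$ of $\Pi P$ for $\{|z|>\rho\}$ has the basis
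\[
\varphi_{i,N}=\varphi_i-\frac1{2\pi \mathrm i}\oint_{|z|=\rho}R_N(z)\varphi_i\,dz .
\]
Put $f_i=-\Delta\varphi_i-\nabla\log\mu\cdot\nabla\varphi_i$. This function is bounded in $C^\beta$, and the Neumann condition gives $\langle\nabla\varphi_i,\nabla v\rangle=\langle f_i,v\rangle$ for $v\in H^1$.

\begin{lem}\label{l:bias}
If $\rho$ is admissible, then $|\ell(Y)-\ell|+|\cE(Y)-\cE|\lesssim N^{-2\beta-2}$. Moreover, $\varphi_{i,N}\to\varphi_i$ in $W^{1,\infty}$, $H\varphi_{i,N}\to f_i$ in $L^2$, and
\begin{equation}\label{e:FN}
\|u\|_{W^{1,\infty}}+\|Hu\|\lesssim\|u\|,\qquad u\in F_N .
\end{equation}
\end{lem}
\begin{prf}
The resolvent identity gives
\[
\delta_i:=\varphi_{i,N}-\varphi_i=\frac1{2\pi \mathrm i}\oint R(z)(1-\Pi)g_z\,dz,\qquad g_z=PR_N(z)\varphi_i ,
\]
and $g_z$ is bounded in $C^{\beta+2}$. We have $R(z)=z^{-1}(1+PR(z))$, and similarly for the adjoint. In particular $R(z)^*$ is bounded on $C^\beta$. Also
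\[
\langle f,R(z)(1-\Pi)g_z\rangle=\langle(1-\Pi)R(z)^*f,(1-\Pi)g_z\rangle .
\]
Hence \eqref{e:jack} yields
\begin{equation}\label{e:delta}
\|\delta_i\|_{W^{1,\infty}}\lesssim N^{-\beta-1},\qquad|\langle f,\delta_i\rangle|\lesssim N^{-2\beta-2}\|f\|_{C^\beta}.
\end{equation}
Apply this with $f=\varphi_j$, $P\varphi_j$, $P^*\varphi_j$ and $f_j$. The matrices $\langle\varphi_i,\varphi_j\rangle$, $\langle\varphi_i,P\varphi_j\rangle$ and $\langle\nabla\varphi_i,\nabla\varphi_j\rangle$ then change by $O(N^{-2\beta-2})$ when each $\varphi_i$ is replaced by $\varphi_{i,N}$. This proves the first claim. For $v\in V_N$, \eqref{e:inv} gives
\[
|\langle H\varphi_{i,N}-f_i,v\rangle|=|\langle\nabla\delta_i,\nabla v\rangle|\lesssim N^{-\beta}\|v\|,
\]
and the remaining claims follow.
\end{prf}

\begin{thm}\label{t:up}
Let $0<\delta<1$ and fix $m\ge9/\delta$. If $N\to\infty$ and $N^d\le n^{1-\delta}$, then
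\[
\sup_{\Theta_\beta}\big(\EE|\hat\sigma_n-\sigma|^2\big)^{1/2}\lesssim n^{-1/2}+N^{-2\beta-2}+N^{2+d/2}n^{-1}.
\]
In particular, if $d<4\beta+8$, the choice $N\asymp n^{2/(4\beta+8+d)}$ attains the rate in \eqref{e:rate}.
\end{thm}
\begin{prf}
In Steps 1--3 the radius $\rho$ is fixed and admissible. We use $L^2(\mu)$-orthonormal coordinates on $V_N$, so that $M$ is the identity. This changes matrix norms only by bounded factors.

\emph{Step 1: concentration.} By Lemma \ref{l:reg}(i), the joint law of the blocks is at most $C^m$ times the law of $m$ independent stationary blocks. We may thus bound probabilities and second moments under the latter law.

By \eqref{e:inv}, each component $Z'$ of $Z(\tilde X_0,\tilde X_h)$ satisfies $\|Z'\|\lesssim N^d$ and $\EE\|Z'u\|^2+\EE\|Z'^\top u\|^2\lesssim N^d\|u\|^2$. Let $E$ be a component of $\hat Y_j-Y$ or its transpose. For deterministic $u,v\in V_N$, \eqref{e:var} and \eqref{e:inv} give
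\begin{equation}\label{e:basic}
\EE\|Eu\|^2\lesssim\frac{N^d}n\|u\|^2,\qquad\EE|\langle u,Ev\rangle|^2\lesssim\frac1n\|u\|^2\|v\|_\infty^2 .
\end{equation}

Split the pairs of a block into residue classes modulo $\lceil C\log n\rceil$. By Doeblin's condition, each class is within $n^{-4}$ of an independent sample in total variation. The matrix Bernstein inequality (\citet[Theorem 1.6]{Tr}) bounds the probability that the average of such a sample deviates by $t\le1$ by $2K\exp(-cnt^2/(N^d\log n))$. Therefore the event
\[
\Omega_n=\big\{\max_j\|\hat Y_j-Y\|\le n^{-\delta/3}\big\}
\]
has probability $1-O(n^{-2})$.

\emph{Step 2: the effect of the jackknife.} Let $U$ be the orthonormalization of $(\varphi_{i,N})$. For $Y'=Y+(E^M,E^Q,E^H)$ close to $Y$, we may take in \eqref{e:plug}
\begin{equation}\label{e:U}
U'=U-\frac1{2\pi \mathrm i}\oint\sum_{j\ge0}\big[R_N(z)(E^Q-zE^M)\big]^jR_N(z)(1+E^M)U\,dz .
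\end{equation}
Indeed, the integrand is $(z-M'^{-1}Q')^{-1}U$. Put $M_U=U'^\top M'U'$, and define $Q_U$ and $H_U$ likewise. Then
\begin{equation}\label{e:small}
\ell(Y')=-\log\det(M_U^{-1}Q_U),\qquad\cE(Y')=\tr(M_U^{-1}H_U).
\end{equation}
Both functions are holomorphic and bounded by $CN^2$ on a complex ball of fixed radius about $Y$. On $\Omega_n$ we may therefore replace them in \eqref{e:jk} by their Taylor polynomials of degree $m$. The error is $O(N^2n^{-m\delta/3})=O(n^{-1})$.

Let $T_k$ be the symmetric $k$-linear Taylor coefficient, $k\le m$, and put $\Delta_j=\hat Y_j-Y$. Then
\[
|I|^m\,T_k[\hat Y_I-Y,\dots,\hat Y_I-Y]=\sum_{(j_1,\dots,j_m)\in I^m}T_k[\Delta_{j_1},\dots,\Delta_{j_k}].
\]
By inclusion and exclusion, the alternating sum over $I$ retains exactly the permutations of $(1,\dots,m)$. So the contribution of $T_k$ to \eqref{e:jk} is the average of $T_k[\Delta_{j_1},\dots,\Delta_{j_k}]$ over \emph{distinct} indices $j_1,\dots,j_k$.

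\emph{Step 3: the size of the terms.} The space $F_N$ is invariant under $R_N(z)$. Hence, in each term of positive order in \eqref{e:U}, the rightmost perturbation acts on vectors of $F_N$. After a transposition if necessary, each term of order $j\ge1$ in an entry of $M_U$, $Q_U$ or $N^{-2}H_U$ is thus a bounded combination of contour integrals of expressions
\begin{equation}\label{e:word}
\langle u,E_1B_1E_2\cdots B_{j-1}E_jv\rangle,\qquad v\in F_N .
\end{equation}
Here $u$, $v$ and the operators $B_i$ are deterministic and bounded, and the $E_i$ are components of the perturbation or their transposes. We call \eqref{e:word} a word of length $j$.

Suppose the $E_i$ come from distinct blocks. Apply the second inequality in \eqref{e:basic} to $E_j$, conditionally on the other blocks, and note that $\|v\|_\infty\lesssim1$ by \eqref{e:FN}. Then apply the first inequality $j-1$ times. The root mean square of the word is at most
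\begin{equation}\label{e:wb}
Cn^{-1/2}(N^d/n)^{(j-1)/2}.
\end{equation}

By \eqref{e:small}, $T_k[\Delta_{j_1},\dots,\Delta_{j_k}]$ is a bounded combination of products of words of total length $k$. The words in a product involve disjoint sets of blocks, so they are independent. For $\cE$ there is at most one additional factor $N^2$, because $\cE$ is linear in $H_U$. The terms with $k\ge2$ therefore contribute $O(N^{d/2}/n)$ to $\hat\ell$ and $O(N^{2+d/2}/n)$ to $\hat\cE$.

For $k=1$ the factor $N^2$ does not occur. A first order term of $H_U$ either is a centred average of $\nabla u\cdot\nabla v$, or is built from $\langle Hu,R_N(z)Ev\rangle$, where $u,v\in F_N$ and $E$ is $E^M$ or $E^Q$. Both are $O(n^{-1/2})$ by \eqref{e:var}, \eqref{e:FN} and \eqref{e:basic}. The term $k=0$ is treated in Lemma \ref{l:bias}. Lemma \ref{l:id} and the truncation give $|\hat\sigma_n-\sigma|\lesssim\min(1,|\hat\ell-\ell|+|\hat\cE-\cE|)$. This proves the bound for fixed $\rho$.

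\emph{Step 4: the choice of $\rho$.} The set $\Theta_\beta$ is compact in $\RR\times L^\infty$. By Lemma \ref{l:reg}(iv), it is covered by finitely many sets, on each of which one rational radius is admissible with a uniform resolvent bound. On $\Omega_n$ we have $\|\hat A-M^{-1}Q\|\to0$ uniformly, and also $\|\Pi P-P\|\to0$. So, on a fixed circle and for large $n$, resolvent bounds pass from $P$ to $\hat A$ and back, up to constants, and the eigenvalue counts agree. Hence on $\Omega_n$ the selected index is at most a constant $k_0$, and the selected radius is admissible with a uniform resolvent bound. Summing the mean square errors over these at most $k_0$ radii completes the proof.
\end{prf}

If $b$ is a gradient, then $P$ is self-adjoint and the $\varphi_i$ can be recovered from the invariant law alone. Let $\cE^\nabla(Y')$ be the sum of the $r'$ smallest eigenvalues of $M'^{-1}H'$, where $r'$ is the number of the $z_i'$. Let $\hat\sigma_n^\nabla$ be the estimator obtained by using $\cE^\nabla$ in place of $\cE$ in \eqref{e:jk}.

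\begin{thm}\label{t:grad}
Let $\beta>d/4-1$ and $N\asymp n^{2/(4\beta+4+d)}$. For a sufficiently large fixed $m$,
\[
\sup_{\Theta^\nabla_\beta}\big(\EE|\hat\sigma^\nabla_n-\sigma|^2\big)^{1/2}\lesssim n^{-1/2}.
\]
\end{thm}
\begin{prf}
Here $N^d\le n^{1-\delta}$ for some $\delta>0$, and $N^{-2\beta-2}=o(n^{-1/2})$. The analysis of $\hat\ell$ and of the choice of $\rho$ is unchanged.

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $-\LL/a$, and let $\lambda_{i,N}$ be those of $H$ on $V_N$, with orthonormal eigenvectors $u_i$. We have $\lambda_{i,N}\ge\lambda_i$ by the min-max principle, and $\lambda_{r+1}-\lambda_r\ge c$ by the resolvent bound. The differences $\Pi\varphi_i-\varphi_i$ satisfy \eqref{e:delta}. So the trace of $H$ compressed to $\Pi F$ is $\cE+O(N^{-2\beta-2})$, and consequently
\[
0\le\cE^\nabla(Y)-\cE\lesssim N^{-2\beta-2}.
\]
The same trace equals $\sum_i\lambda_{i,N}t_i$, where $t_i\in[0,1]$ is the squared norm of the projection of $u_i$ on $\Pi F$ and $\sum t_i=r$. The gap then gives $\sum_{i>r}(1+\lambda_{i,N})t_i\lesssim N^{-2\beta-2}$. Hence every unit vector of $F_N^\nabla=\operatorname{span}(u_1,\dots,u_r)$ can be written as
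\begin{equation}\label{e:split}
u=u'+u'',\qquad u'\in\Pi F,\quad\|u'\|_{W^{1,\infty}}\lesssim1,\quad\|u''\|_{H^1}\lesssim N^{-\beta-1}.
\end{equation}

Now repeat Steps 1--3 with the inner product of $H^1(\mu)$, that is, with $(M+H,M)$ in place of $(M,Q)$. Use a circle separating $(1+\lambda_{r})^{-1}$ from $(1+\lambda_{r+1})^{-1}$, and do not rescale $H$. By \eqref{e:inv}, $\|u\|_{W^{1,\infty}}\lesssim N^{d/2}\|u\|_{H^1}$ on $V_N$. So Step 1 holds with $H^1$ and $W^{1,\infty}$ in place of $L^2$ and $L^\infty$, and no factor $N^2$ appears.

The unperturbed matrices are symmetric and leave $F^\nabla_N$ invariant. Thus both ends of every word lie in $F_N^\nabla$. Split them by \eqref{e:split}. A word with at least one end in $\Pi F$ satisfies \eqref{e:wb}. The remaining word is $O(N^{-2\beta-2})$ by the first inequality in \eqref{e:basic}. Hence the linear term is $O(n^{-1/2})$ and all terms of higher order are $o(n^{-1/2})$.
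\end{prf}

Next we turn to the limit law. For a square integrable function $\psi$ put $\psi_k=\psi(\tilde X_{kh},\tilde X_{(k+1)h})$ and
\[
\Sigma(\psi)=\operatorname{Var}(\psi_0)+2\sum_{k\ge1}\operatorname{Cov}(\psi_0,\psi_k).
\]

\begin{thm}\label{t:clt}
Let $\rho$ be fixed and admissible for the true parameter. Let $\beta>d/4$, let $N\asymp n^{2/(4\beta+8+d)}$, and let $m$ be as in Theorem \ref{t:up}. Then
\[
\sqrt n(\hat\sigma_n-\sigma)\Rightarrow \mathcal N(0,\Sigma(\psi)),
\]
where $\psi\in L^2(D\times D)$ is defined in the proof. Under the conditions of Theorem \ref{t:grad} the same holds for $\hat\sigma^\nabla_n$. In that case, taking the $\varphi_i$ to be eigenfunctions,
\[
\psi(x,y)=-\frac1{\sigma h\cE}\sum_{i=1}^r\Big\{\frac{\varphi_i(x)\varphi_i(y)}{z_i}-\varphi_i(x)^2+ah\big(|\nabla\varphi_i(x)|^2-\lambda_i\varphi_i(x)^2\big)\Big\}.
\]
\end{thm}
\begin{prf}
The bias and the terms of order at least two are $o_{\mathbb P}(n^{-1/2})$. By the delta method, $\hat\sigma_n-\sigma$ is a centred average of $\psi_N(X_{kh},X_{(k+1)h})$ plus $o_{\mathbb P}(n^{-1/2})$, where $\psi_N$ collects the words of length one.

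By Step 3, $\psi_N$ is a combination, with convergent coefficients, of contour integrals of functions $u(x)v(x)$, $u(x)v(y)$ and $\nabla v(x)\cdot\nabla\tilde v(x)$. Here $v,\tilde v\in F_N$ converge in $W^{1,\infty}$ and $u$ converges in $L^2$. This follows from Lemma \ref{l:bias} and the norm convergence $R_N(z)\to R(z)$. So $\psi_N$ has a limit $\psi$ in $L^2$. By \eqref{e:var} we may replace $\psi_N$ by $\psi$. The central limit theorem for square integrable functions of a uniformly ergodic chain (see \citet{Jo}) gives the result.

For $\hat\sigma_n^\nabla$, the parts $u''$ in \eqref{e:split} contribute $o_{\mathbb P}(n^{-1/2})$, and the same argument applies. The formula for $\psi$ comes from the first order perturbation of the two groups of eigenvalues.
\end{prf}

\begin{rmk}
If $d=1$, every drift is a gradient, so Theorems \ref{t:grad} and \ref{t:clt} apply for all $\beta>0$. Self-adjointness also settles the nonsingularity hypothesis of \citet{HX}, which they examine numerically. With the invariant law fixed, their generator is $\sigma^2$ times a fixed self-adjoint operator. Hence $\EE\tilde X_0\tilde X_h=\int e^{-\sigma^2h\lambda}\varrho(d\lambda)$, where $\varrho$ is a fixed finite measure on $[0,\infty)$ which is not concentrated at $0$. The derivative in $\sigma$ is therefore always strictly negative.
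\end{rmk}

\section{Lower bounds}\label{s:low}
In this section $D$ is the cube. Integrals, densities and inner products refer to normalized Lebesgue measure. Put $\gamma=\min(\beta,1)$.

\begin{thm}\label{t:low}
\begin{enumerate}
\item[(i)] For all $d$ and $\beta$, $\cR_n(\Theta_\beta)\ge\cR_n(\Theta^\nabla_\beta)\gtrsim n^{-1/2}$.
\item[(ii)] If $2\le d\le4\beta+8$, then $\cR_n(\Theta_\beta)\gtrsim n^{-(4\beta+4)/(4\beta+8+d)}$.
\item[(iii)] If $d\le4\beta+4+2\gamma$, then $\cR_n(\Theta^\nabla_\beta)\gtrsim n^{-(4\beta+4)/(4\beta+4+d)}$.
\end{enumerate}
\end{thm}

Together with Section \ref{s:up}, this gives statements (1)--(3) of the introduction. Indeed, if $\beta<d/4$, apply (ii) with $\beta'>\beta$ slightly below $d/4$, and note that a small ball of $C^{\beta'}$ lies in the given ball of $C^\beta$. If $\beta<d/4-1$, apply (iii) with $\beta'$ slightly below $d/4-1$.

We shall compare a reflected Brownian motion with a diffusion whose drift is random and oscillates at frequency $N$. Fix $a\in(\sigma_-^2/2,\sigma_+^2/2)$ and a small constant $c_0>0$, and put
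\[
\alpha=c_0N^{-\beta},\qquad\ep=\alpha/N,\qquad\tau=\alpha/N^2 .
\]
Let $\theta(k)=\prod_i\theta_0(k_i)$, where $\theta_0\not\equiv0$ is real, smooth, even and supported in $\{1<|t|<2\}$. Put $c_N(k)=N^{-d}\theta(k/N)^2$. Let $y$ run over the grid of mesh $2\pi/(5N)$ in the torus, and let the $\omega_y$ be independent and uniform on $[-1,1]$. Define
\[
f_\omega(x)=\sqrt3\,(5N^2)^{-d/2}\sum_y\omega_y\sum_{k\in\ZZ^d}\theta(k/N)e^{\mathrm ik\cdot(x-y)} .
\]
The inner sum is $O(N^d(1+N|x-y|)^{-d-1})$. This bound and discrete orthogonality give
\begin{equation}\label{e:field}
\begin{gathered}
\|f_\omega\|_\infty\lesssim1,\qquad\|f_\omega-f_{\omega'}\|_2\lesssim N^{-d/2}|\omega-\omega'|,\\
\EE_\omega\hat f_\omega(k)\hat f_\omega(l)=c_N(k)1_{\{l=-k\}} .
\end{gathered}
\end{equation}
The first two bounds persist under any Fourier multiplier which is a smooth function of $k/N$ on the support of $\theta$. We use two priors.
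\begin{enumerate}
\item[(I)] \emph{Incompressible drift, $d\ge2$.} Take a vector of $d$ independent copies of $f_\omega$ and apply the multiplier $1-kk^\top/|k|^2$. Call the result $\mathbf f$ and put $b(x)=\alpha2^{-d/2}\sum_{S\in\mathcal G}S\mathbf f(Sx)$. Then $\dv b=0$, $\mu=1$ and $b^*=-b$. Moreover
\[
\EE_\omega\hat b(k)\hat b(l)^\top=\sum_{S\in\mathcal G}C(k)S\,1_{\{l=-Sk\}},\qquad C(k)=\alpha^2c_N(k)\Big(1-\frac{kk^\top}{|k|^2}\Big).
\]
By symmetry, $\sum_kC(k)/(a|k|^2)$ is a multiple $\kappa_N>0$ of the identity.
\item[(G)] \emph{Gradient drift.} Put $v(x)=\ep2^{-d/2}\sum_{S\in\mathcal G}f_\omega(Sx)$, $\mu=1+v$ and $b=b^*=a\nabla\log\mu$. Then $\EE_\omega\hat v(k)\hat v(l)=\ep^2c_N(k)\sum_S1_{\{l=-Sk\}}$. Put $\kappa_N=-a\ep^2d^{-1}\sum_kc_N(k)$.
\end{enumerate}
In both cases $|\kappa_N|\asymp\ep^2$, and $\|b\|_{C^\beta}\le B_0$ for all $\omega$ if $c_0$ is small.

Let $p^{a}$ be the transition density at time $h$ for the parameters $(a,0)$, and put $p^0=p^{a+\kappa_N}$. For the parameters $(a,b)$ put
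\[
q_t(x,y)=p_t(x,y)/\mu(y),\qquad w=w_\omega=q_h-p^0 .
\]
We identify kernels with integral operators. Primes indicate a second drift. The next two lemmas show that $w$ is small and that its prior mean is much smaller.

\begin{lem}\label{l:size}
In case (I), $\|w\|_4\lesssim\tau$ and $\|w-w'\|_2\lesssim\tau N^{-d/2}|\omega-\omega'|$. In case (G), $\|w\|_4\lesssim\ep N^{-\gamma}$ and $\|w-w'\|_2\lesssim\ep N^{-d/2}|\omega-\omega'|$. In both cases $\sup_\omega\|w\|_\infty\to0$.
\end{lem}
\begin{prf}
Let $s=h/2$. Since $q_h=q_s\mu q_s$,
\begin{align*}
(q_h'-q_h)(x,y)={}&(P_s'-P_s)[q_s'(\cdot,y)](x)+(P_s'^*-P_s^*)[q_s(x,\cdot)](y)\\
&-\int q_s(x,z)(\mu'-\mu)(z)q_s'(z,y)\,dz .
\end{align*}
By Lemma \ref{l:reg}, $f_t=q'_{s+t}(\cdot,y)$ and $\partial_tf_t$ are bounded in $C^{\beta+2}$ for $0\le t\le s$. Put $g_t=(1-\LL)^{-1}[(b'-b)\cdot\nabla f_t]$. Duhamel's formula and integration by parts in $t$ give
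\[
(P_s'-P_s)f_0=g_s-P_sg_0+\int_0^sP_{s-t}(g_t-\partial_tg_t)\,dt .
\]
By duality from Lemma \ref{l:reg}(iii), $\|(1-\LL)^{-1}g\|_p\lesssim\|\mu g\|_{W^{-2,p}}$. Treat the second term in the same way, recalling that $b^*=\pm b$. For $p=2,4$ we obtain
\begin{equation}\label{e:duh}
\|q_h'-q_h\|_p\lesssim\max_{\bar\mu\in\{\mu,\mu'\}}\ \sup_{\|f\|_{C^{\beta+2}}\le1}\|\bar\mu(b'-b)\cdot\nabla f\|_{W^{-2,p}}+\|\mu'-\mu\|_{W^{-1,2}} .
\end{equation}

In case (I), let $\chi=\Delta^{-1}(b'-b)$ and $\Psi_{ij}=\partial_i\chi_j-\partial_j\chi_i$. Summing over repeated indices,
\begin{equation}\label{e:stream}
\begin{aligned}
(b'-b)\cdot\nabla f&=\partial_i(\Psi_{ij}\partial_jf)\\
&=\partial_i\big[\partial_i(\chi_j\partial_jf)-\partial_j(\chi_i\partial_jf)-\chi_j\partial_i\partial_jf+\chi_i\Delta f\big].
\end{aligned}
\end{equation}
So \eqref{e:duh} is $O(\|\chi\|_p)$. Now use \eqref{e:field}, once for two draws from the prior and once with $b'=0$. Both claims follow, because $\|p^a-p^0\|_\infty\lesssim\ep^2\lesssim\tau$.

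In case (G), use $\nabla u\cdot\nabla f=\dv(u\nabla f)-u\Delta f$. With $u=\log(\mu'/\mu)$, this bounds \eqref{e:duh} for $p=2$ by $C\|v-v'\|_2$, since $\bar\mu$ is a bounded multiplier on $W^{-1,2}$. If $b'=0$, then $\bar\mu b=a\nabla u$ with $u=v$ or $u=\log(1+v)=v+O(\ep^2)$. Cutting off the frequencies of $g$ above $N/2$ shows that $\|vg\|_{W^{-1,4}}\lesssim\ep N^{-\gamma}\|g\|_{C^\beta}$. This gives the bound on $\|w\|_4$.

Finally, the kernels $w$ are uniformly Lipschitz and tend to zero in $L^4$, so they tend to zero uniformly.
\end{prf}

\begin{lem}\label{l:mean}
We have $\|\EE_\omega w\|_2\lesssim\tau^2$ in case (I), and $\|\EE_\omega w\|_2\lesssim\ep^2/N$ in case (G).
\end{lem}
\begin{prf}
\emph{Step 1: reduction to second order.} On the torus, the Laplace transform of $q_t$ is $(z\mu-\dv A\nabla)^{-1}$. In case (G), $A=a\mu$. In case (I), $A=a+\Psi$, where $\Psi$ is associated with $b$ as in \eqref{e:stream}. Thus $\mu-1$ and $A-a$ are uniformly $O(\ep)$. Multiply both by a complex number $s$.

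Let $|s|\le c/\ep$ and $|\arg(z-1)|\le3\pi/4$. The Neumann series about $(z-a\Delta)^{-1}$ converges, as a map into $H^1$ with the norm $(|z|\|f\|_2^2+\|\nabla f\|_2^2)^{1/2}$ from the dual of that space. By Laplace inversion, $q_t$ is then bounded from $H^{-1}$ to $H^1$ and holomorphic in $s$.

The identity $q_{t+t'}=q_t\mu q_{t'}$ extends to complex $s$. The embedding $H^1\subset L^2$ lies in every Schatten class of order greater than $d$. Writing $q_h$ as a product of $d+1$ factors, we see that it is bounded in the Hilbert--Schmidt norm from $H^{-1}$ to $H^1$. By Cauchy's inequalities, its $j$th Taylor coefficient $q^{(j)}$ is $O((C\ep)^j)$ in this norm. The odd coefficients have prior mean zero. Since $p^0=p^a+\kappa_N\partial_ap^a+O(\ep^4)$, we get in $L^2$
\begin{equation}\label{e:second}
\EE_\omega w=\EE_\omega q^{(2)}-\kappa_N\partial_ap^a+O(\ep^4),\qquad\ep^4\lesssim\tau^2 .
\end{equation}

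Put $\mathrm c_\xi(x)=\prod_i\cos\xi_ix_i$. An operator which preserves even functions and has Fourier matrix $V(\eta,\xi)$ has the kernel $\sum_{\xi,\eta}V(\eta,\xi)\mathrm c_\eta(x)\mathrm c_\xi(y)$ on $D$. For $\partial_ap^a$ this matrix is diagonal, with entries $-h|\xi|^2e^{-ah|\xi|^2}$. Call a frequency \emph{low} if its length is at most $N/4$. Below we omit errors of total size $O(e^{-cN^2})$.

\emph{Step 2: case (G).} By Step 1, the entries of $q^{(2)}$ for which $\xi$ or $\eta$ is not low contribute $O(\ep^2/N)$ in $L^2$. If $S\ne1$, then $|k-Sk|\ge2N$ on the support of $c_N$. So the low block of $\EE_\omega q^{(2)}$ is diagonal. Its entry at $\xi$ has the Laplace transform
\[
\ep^2\sum_kc_N(k)\frac{(z+a\xi\cdot(\xi+k))^2}{(z+a|\xi|^2)^2(z+a|\xi+k|^2)} .
\]
Only the pole $z=-a|\xi|^2$ matters. It contributes
\[
\ep^2e^{-ah|\xi|^2}\sum_kc_N(k)\Big[ah\frac{(\xi\cdot k)^2}{|k|^2}+O\Big(\frac{1+|\xi|^3}N\Big)\Big].
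\]
The main term equals $-\kappa_Nh|\xi|^2e^{-ah|\xi|^2}$. The claim follows from \eqref{e:second}.

\emph{Step 3: case (I).} Iterating Duhamel's formula gives
\begin{equation}\label{e:sum}
\EE_\omega q^{(2)}(x,y)=-\sum_{S,k,\xi}\xi^\top C(k)S\eta\;J\;\mathrm c_\eta(x)\mathrm c_\xi(y),
\end{equation}
where $\zeta=\xi+k$, $\eta=\zeta-Sk$ and
\[
J=\int_{t_1+t_2+t_3=h,\ t_i\ge0}e^{-a(t_1|\xi|^2+t_2|\zeta|^2+t_3|\eta|^2)}\,dt_1dt_2 .
\]
Since $C(k)k=0$, the weight $\xi^\top C(k)S\eta$ also equals $\zeta^\top C(k)S\zeta$. The terms in which none of $\xi,\zeta,\eta$ is low are negligible. The others fall into four groups, which we estimate uniformly in $x,y$.

(a) \emph{$\zeta$ is low.} Then $J\lesssim N^{-4}e^{-ah|\zeta|^2}$ and the weight is $O(\alpha^2N^{-d}|\zeta|^2)$. The sum is $O(\tau^2)$.

(b) \emph{$S=1$ and $\xi=\eta$ is low.} Then
\[
J=e^{-ah|\xi|^2}\Big[\frac h{a(|k|^2+2k\cdot\xi)}+O(N^{-4})\Big].
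\]
Pairing $k$ with $-k$ removes the term linear in $k\cdot\xi$. The sum over $k$, with its sign, is $e^{-ah|\xi|^2}[-\kappa_Nh|\xi|^2+O(\tau^2(1+|\xi|^4))]$. So this group contributes $\kappa_N\partial_ap^a+O(\tau^2)$.

(c) \emph{$S\ne1$ and $\xi$ is low.} These terms are caused by the reflection. Here
\[
J=\frac{e^{-ah|\xi|^2}}{a^2(|\zeta|^2-|\xi|^2)(|\eta|^2-|\xi|^2)},
\]
and therefore
\[
\xi^\top C(k)S\eta\,J=e^{-ah|\xi|^2}\big[\xi\cdot\Gamma(k)+O(\tau^2N^{-d}|\xi|^2)\big],\qquad \Gamma(k)=\frac{C(k)(Sk-k)}{a^2|k|^2|k-Sk|^2}.
\]
The errors sum to $O(\tau^2)$. The function $\Gamma$ is supported in $|k|\lesssim N$ and has Lipschitz constant $O(\tau^2N^{-d})$. Put $\xi_S=(\xi-S\xi)/2\in\ZZ^d$. The involution $(\xi,k)\mapsto(-\xi,k+\xi_S)$ sends $\eta$ to $-S\eta$, so it preserves $\mathrm c_\eta(x)\mathrm c_\xi(y)$. The sum of the main terms is thus at most
\[
\sum_{\xi\text{ low}}\sum_ke^{-ah|\xi|^2}|\xi|\,|\Gamma(k)-\Gamma(k+\xi_S)|\lesssim\tau^2 .
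\]

(d) \emph{$S\ne1$ and $\eta$ is low.} The substitution $(\xi,k)\mapsto(\eta,Sk)$ turns this group into (c), with $x$ and $y$ exchanged.

Hence \eqref{e:sum} equals $\kappa_N\partial_ap^a+O(\tau^2)$, and \eqref{e:second} completes the proof.
\end{prf}

\begin{prf}[Proof of Theorem \ref{t:low}]
Let $\mathbb P_0$ be the law of the data for the parameters $(a+\kappa_N,0)$. Let $\mathbb P_1$ be the prior mixture of the laws for $(a,b)$, and put $\mathcal M=\EE_0(d\mathbb P_1/d\mathbb P_0)^2$. For any estimator $T$ of $\sigma^2/2$,
\[
|\kappa_N|\le\EE_1|T-a|+\mathcal M^{1/2}\big(\EE_0|T-a-\kappa_N|^2\big)^{1/2}.
\]
So the minimax risk is at least $c|\kappa_N|\asymp N^{-2\beta-2}$ whenever $\mathcal M$ is bounded.

\emph{Step 1: a transfer operator.} Let $\omega,\omega'$ be independent draws from the prior. Put $\nu=\mu\mu'$, and let $\cK$ have the kernel
\[
\frac{p_hp_h'}{p^0}(x,y)=k(x,y)\nu(y),\qquad k=p^0+w+w'+\frac{ww'}{p^0}.
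\]
By the Markov property, $\mathcal M=\EE_{\omega,\omega'}\cK^n1(x_0)\lesssim\EE_{\omega,\omega'}\|\cK\|^{n-1}$. The norm is that of $L^2(\bar\nu)$, where $\bar\nu=\nu/\int\nu$.

Write $\cK1=1+u$ and $\cK^*1=1+u^*$. The functions $u$ and $u^*$ have a common $\bar\nu$-mean $\bar u$, and they tend to zero uniformly by Lemma \ref{l:size}. With respect to $\bar\nu$, the kernel $k(x,y)\int\nu-u(x)-u^*(y)+\bar u$ is doubly stochastic and bounded below by a positive constant. Hence the compression of $\cK$ to functions of mean zero has norm at most $1-c$. Decomposing $L^2(\bar\nu)$ into the constants and their orthogonal complement, we find
\begin{equation}\label{e:K}
\log\|\cK\|\le\bar u+C\big(\|u\|_2^2+\|u^*\|_2^2\big).
\end{equation}

The $\omega_y$ are Lipschitz images of standard Gaussian variables. Gaussian concentration (see \citet{Le}) thus gives
\begin{equation}\label{e:gauss}
\log\EE_\omega e^{f(\omega)}\le\EE_\omega f+C\operatorname{Lip}(f)^2 .
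\end{equation}
Suppose that $\Phi_\omega$ takes values in a Hilbert space, has norm $O(t)$, and has Lipschitz constant $O(tN^{-d/2})$. Applying \eqref{e:gauss} first in $\omega$ and then in $\omega'$ gives, for $0\le s\le2n$,
\begin{equation}\label{e:conc}
\log\EE_{\omega,\omega'}e^{s\langle\Phi_\omega,\Phi_{\omega'}\rangle}\lesssim n\|\EE_\omega\Phi\|^2+n^2t^4N^{-d}.
\end{equation}
For kernels we use the inner product $\langle w,w'\rangle_0=\iint ww'/p^0$.

\emph{Step 2: proof of (i) and (ii).} In case (I), $\nu=1$ and both marginals of $w$ vanish. Thus $u=\int ww'/p^0\,dy$ and $u^*=\int ww'/p^0\,dx$. By Lemma \ref{l:size} and \eqref{e:K},
\[
\log\|\cK\|\le\langle w,w'\rangle_0+C\tau^4 .
\]
Lemma \ref{l:mean} and \eqref{e:conc} now give
\[
\log\mathcal M\lesssim1+n\tau^4+n^2\tau^4N^{-d}.
\]
Take $N\asymp n^{2/(4\beta+8+d)}$. The last term is then bounded, and so is $n\tau^4\asymp N^{(d-4\beta-8)/2}$. This proves (ii).

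For (i), take $b=0$ and replace $\kappa_N$ by $n^{-1/2}$. Then $\|w\|_\infty\lesssim n^{-1/2}$, and \eqref{e:K} gives $\log\|\cK\|\lesssim1/n$.

\emph{Step 3: proof of (iii).} In case (G), $k$ is symmetric and $u=u^*$. Put
\[
g=vv',\qquad\bar g=\int g,\qquad G=\langle g,p^0g\rangle^{1/2}.
\]
Then $|\bar g|\le\|p^0g\|_2\le G\lesssim\ep^2$. The functions $p^0v$ and $w\mu=-p^0v$ are $O(e^{-cN^2})$, and we omit them. Since $\nu=1+v+v'+g=\mu+\mu v'=\mu'+\mu'v$,
\[
u=p^0g+w(\mu v')+w'(\mu'v)+\int\frac{ww'}{p^0}\nu\,dy,\qquad\|u\|_2\lesssim G+\ep^2N^{-\gamma}.
\]

To find $\bar u$, note that $q_t(x,\cdot)$ is bounded in $C^{\beta+2}$, while $v'$ has frequencies of order $N$. So $\|q_tv'\|_\infty\lesssim\ep\tau$ for $t=h/2$ and $t=h$. Using $q_h=q_{h/2}\mu q_{h/2}$, we obtain
\[
\langle\nu,w\nu\rangle=\langle v'+g,w(v'+g)\rangle=O(\ep^2\tau^2+\ep^3\tau+\ep^5)=O(\ep^4/N).
\]
The same holds for $w'$. With $\tilde w(x,y)=\mu(x)w(x,y)\mu(y)$, it follows that
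\[
(1+\bar g)(1+\bar u)=\langle\nu,k\nu\rangle=1+2\bar g+G^2+\langle\tilde w,\tilde w'\rangle_0+O(\ep^4/N).
\]
Thus \eqref{e:K} becomes
\[
\log\|\cK\|\le\langle v,v'\rangle+\langle\tilde w,\tilde w'\rangle_0+CG+C\ep^4N^{-\gamma}.
\]

By Lemmas \ref{l:size} and \ref{l:mean}, \eqref{e:conc} applies to $\Phi=(v,\tilde w)$ with $t=\ep$, and $\|\EE_\omega\Phi\|\lesssim\ep^2N^{-\gamma}$. For fixed $\omega'$, the Lipschitz constant of $G$ is $O(\ep^2N^{-d/2})$. Each Fourier coefficient of $g$ is a linear form in $\omega$ of norm $O(\ep^2N^{-d/2})$, so $\EE_\omega G\lesssim\ep^2N^{-d/2}$ as well. The Cauchy--Schwarz inequality, \eqref{e:gauss} and \eqref{e:conc} give
\[
\log\mathcal M\lesssim1+n\ep^4N^{-\gamma}+n^2\ep^4N^{-d}.
\]
Take $N\asymp n^{2/(4\beta+4+d)}$. The last term is then bounded, and so is $n\ep^4N^{-\gamma}\asymp N^{(d-4\beta-4-2\gamma)/2}$. This proves (iii).
\end{prf}

\begin{thebibliography}{99}
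\bibitem[Alberti et al.(2024)]{ABJN} G.S. Alberti, D. Barnes, A. Jambhale, R. Nickl, On low frequency inference for diffusions without the hot spots conjecture, arXiv:2410.19393.
\bibitem[Aronow and Lopatto(2026)]{AL} P.M. Aronow, P. Lopatto, Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.
\bibitem[Bickel and Ritov(1988)]{BR} P.J. Bickel, Y. Ritov, Estimating integrated squared density derivatives: sharp best order of convergence estimates, Sankhy\=a A 50 (1988) 381--393.
\bibitem[Birg\'e and Massart(1995)]{BM} L. Birg\'e, P. Massart, Estimation of integral functionals of a density, Ann. Statist. 23 (1995) 11--29.
\bibitem[Crommelin and Vanden-Eijnden(2011)]{CV} D. Crommelin, E. Vanden-Eijnden, Diffusion estimation from multiscale data by operator eigenpairs, Multiscale Model. Simul. 9 (2011) 1588--1623.
\bibitem[Demko et al.(1984)]{DMS} S. Demko, W.F. Moss, P.W. Smith, Decay rates for inverses of band matrices, Math. Comp. 43 (1984) 491--499.
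\bibitem[Fannjiang and Papanicolaou(1994)]{FP} A. Fannjiang, G. Papanicolaou, Convection enhanced diffusion for periodic flows, SIAM J. Appl. Math. 54 (1994) 333--408.
\bibitem[Gobet et al.(2004)]{GHR} E. Gobet, M. Hoffmann, M. Rei\ss, Nonparametric estimation of scalar diffusions based on low frequency data, Ann. Statist. 32 (2004) 2223--2253.
\bibitem[Gohberg and Krein(1969)]{GK} I.C. Gohberg, M.G. Krein, Introduction to the Theory of Linear Nonselfadjoint Operators, AMS, 1969.
\bibitem[Hansen and Sargent(1983)]{HS} L.P. Hansen, T.J. Sargent, The dimensionality of the aliasing problem in models with rational spectral densities, Econometrica 51 (1983) 377--387.
\bibitem[Hansen et al.(1998)]{HST} L.P. Hansen, J.A. Scheinkman, N. Touzi, Spectral methods for identifying scalar diffusions, J. Econometrics 86 (1998) 1--32.
\bibitem[Hu et al.(2015)]{HLLS} Y. Hu, C. Lee, M.H. Lee, J. Song, Parameter estimation for reflected Ornstein--Uhlenbeck processes with discrete observations, Stat. Inference Stoch. Process. 18 (2015) 279--291.
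\bibitem[Hu and Xi(2021)]{HX} Y. Hu, Y. Xi, Estimation of all parameters in the reflected Ornstein--Uhlenbeck process from discrete observations, Statist. Probab. Lett. 174 (2021) 109099.
\bibitem[Jones(2004)]{Jo} G.L. Jones, On the Markov chain central limit theorem, Probab. Surv. 1 (2004) 299--320.
\bibitem[Kessler and S{\o}rensen(1999)]{KS} M. Kessler, M. S{\o}rensen, Estimating equations based on eigenfunctions for a discretely observed diffusion process, Bernoulli 5 (1999) 299--314.
\bibitem[Koltchinskii and Li(2023)]{KL} V. Koltchinskii, M. Li, Functional estimation in high-dimensional and infinite-dimensional models, arXiv:2310.16129.
\bibitem[Kristensen(2010)]{Kr} D. Kristensen, Pseudo-maximum likelihood estimation in two classes of semiparametric diffusion models, J. Econometrics 156 (2010) 239--259.
\bibitem[Ledoux(2001)]{Le} M. Ledoux, The Concentration of Measure Phenomenon, AMS, 2001.
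\bibitem[Lieberman(1996)]{Li} G.M. Lieberman, Second Order Parabolic Differential Equations, World Scientific, 1996.
\bibitem[Lunardi(1995)]{Lu} A. Lunardi, Analytic Semigroups and Optimal Regularity in Parabolic Problems, Birkh\"auser, 1995.
\bibitem[Melenk and Babu\v ska(1996)]{MB} J.M. Melenk, I. Babu\v ska, The partition of unity finite element method: basic theory and applications, Comput. Methods Appl. Mech. Engrg. 139 (1996) 289--314.
\bibitem[Nickl(2024)]{Ni} R. Nickl, Consistent inference for diffusions from low frequency measurements, Ann. Statist. 52 (2024) 519--549.
\bibitem[Pavliotis and Stuart(2007)]{PS} G.A. Pavliotis, A.M. Stuart, Parameter estimation for multiscale diffusions, J. Stat. Phys. 127 (2007) 741--781.
\bibitem[Robins et al.(2008)]{RLTV} J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, IMS Collections 2 (2008) 335--421.
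\bibitem[Schucany et al.(1971)]{SGO} W.R. Schucany, H.L. Gray, D.B. Owen, On bias reduction in estimation, J. Amer. Statist. Assoc. 66 (1971) 524--533.
\bibitem[Tropp(2012)]{Tr} J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389--434.
\end{thebibliography}
\end{document}
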